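# Nearly Tight Pass–Memory Bounds for the Training Path of Interior Point Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the $\sqrt n$ factor in the $O(\sqrt nL)$ iteration count of interior point alternating minimization can be reduced. The task is to compute the network at the end of the barrier path, given its start, when the two legs are weakly coupled and well conditioned along the path. Every randomized algorithm that carries $S$ bits from sample to sample needs $\Omega(\sqrt{n/S}/\log^{22}n)$ passes over a weighted training set in worst-case order, whether or not it stays near the path. The bound holds with two agents, polylogarithmic dimension, and a barrier parameter that only doubles. A sampled path following algorithm attains $\sqrt{n/S}$ passes, up to factors in passes and memory that are polynomial in the number of agent weights, the conditioning, $L$ and $\log n$.

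## 1 Introduction

Alternating minimization (AM) trains a network of gated linear regressors by solving, in turn, a linear program for the gating probabilities and a least squares problem for the other weights. Lemmon and Szymanski [1] embedded this alternation in a small-step interior point (IP) method [2] with an iteration count of $O(\sqrt nL)$. They left the joint convergence of the two legs open and proposed studying large-step methods. Each leg alone can be solved in one pass over the data, so the factor $\sqrt n$ might seem to be an artifact of small steps.

Known lower bounds do not settle this. Those for IP methods [3, 4, 5] concern algorithms that obey a step rule or stay near the central path of a linear program. Without a barrier, AM for $k$-means can take exponentially many iterations [6], and predicting its output is PSPACE-complete [7]. Those results do not address the well-behaved instances on which a $\sqrt n$ bound is valid. IP methods have been implemented in little memory [8], and linear programs in few variables need few passes [9].

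This paper shows that the exponent $1/2$ belongs to the problem. On instances where AM contracts arbitrarily strongly along the whole path, no algorithm with polylogarithmic memory can find the path's end in $n^{1/2-\epsilon}$ passes. A memory of $S$ bits saves a factor of about $\sqrt S$, and no more. The instances have polylogarithmically many agent weights. A convex problem of that dimension could be solved in polylogarithmically many passes by cutting planes.

The proof makes the training path execute a reversible program. It borrows the simulation of computation by clustering [7], the use of repeated constraints to bend a central path [4], reversible computing with clocked bistable elements [10, 11], pointer chasing [12], and a lifting theorem [13]. The algorithm borrows variance reduction [14] and leverage sampling [15].

## 2 Problem Statement

The training set has $R$ samples $(z_i,y_i)\in\mathbb R^N\times\mathbb R$ with probabilities $p_i$. Agent $m=1,\dots,M$ has weights $(\theta_m,\omega_m)$, and $\Theta$ collects all $D=2MN$ of them. Put $n=MR$ and
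$$c_{mi}(\Theta)=p_i\left[(y_i-\theta_m^Tz_i)^2+\|\omega_m-z_i\|^2\right].$$
The constants that weight the two errors in [1] have been removed by rescaling. The training problem is
$$\text{minimize } c(\Theta)^Tx\quad\text{subject to } Ax=\mathbf 1,\ x\ge0, \tag{1}$$
where $(Ax)_i=\sum_mx_{mi}$. For a barrier parameter $\alpha$, the exact $Q$-update is the minimizer $x$ in
$$\Phi_\alpha(\Theta)=\min_{Ax=\mathbf 1}\Big[\alpha c(\Theta)^Tx-\sum\log x_{mi}\Big].$$

Let $X=\operatorname{diag}(x)$, let $P$ project onto the null space of $AX$, and let $J$ be the Jacobian of $c$. The optimality conditions and the definition of $P$ give
$$PX\alpha c=P\mathbf 1,\qquad X^{-1}dx=-PX\,d(\alpha c),\qquad \|PX\xi\|=\min_\lambda\|X(\xi-A^T\lambda)\|. \tag{2}$$
Hence $\nabla\Phi_\alpha=\alpha G$ and $\nabla^2\Phi_\alpha=H-C$, where
$$G=J^Tx,\qquad H=\alpha\sum x_{mi}\nabla^2c_{mi},\qquad C=\alpha^2J^TXPXJ.$$
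These are sums of single-sample terms $G_i,H_i,C_i$. An AM iteration with exact legs is $\Theta\mapsto\Theta-H^{-1}\nabla\Phi_\alpha$. Its Jacobian at a stationary point is $H^{-1}C$.

Let $\bar H=\sum\nabla^2c_{mi}$ and $\|\Delta\|_\alpha^2=\alpha\Delta^T\bar H\Delta$. Note that $H\preceq\alpha\bar H$ everywhere. A *training path* is a continuous curve $\Theta(\alpha)$ of stationary points of $\Phi_\alpha$. It is *$(\rho,\chi)$-regular* if, along it,
$$C\preceq\rho H,\qquad H\succeq(\alpha/\chi)\bar H\succ0. \tag{3}$$
The first condition says that AM contracts locally by the factor $\rho$. The second is a form of the rank assumption in [1], imposed only on the path. Throughout, $\rho\le1/2$ and $\delta$ is a small absolute constant.

**Path problem.** The input is a training set, numbers $\chi$ and $\alpha_0<\alpha_1$, and a point $\Theta^{(0)}$. All numbers are ratios of $L$-bit integers. It is promised that some $(\rho,\chi)$-regular path on $[\alpha_0,\alpha_1]$ has $\|\Theta^{(0)}-\Theta(\alpha_0)\|_{\alpha_0}\le\delta$. With probability at least $2/3$, output $\Theta$ with $\|\Theta-\Theta(\alpha_1)\|_{\alpha_1}\le\delta$.

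The path is unique, by Lemma 1(b) below and the implicit function theorem.

An algorithm with *memory $S$* visits the samples in their given order, once per pass. During a visit it may compute anything and may use unlimited scratch space attached to that sample. Only $S$ bits are carried to the next visit, and the output is computed from the last $S$ bits.

The scratch space can hold $x$, dual variables and search directions. The method of [1] and its large-step, predictor-corrector and full Newton variants therefore fit the model. They couple the samples only through aggregates of $\operatorname{poly}(D)$ numbers.

## 3 Proposed Training Algorithm

The baseline is the *small-step method*. It multiplies $\alpha$ by $1+\nu/\sqrt n$, where $\nu$ is a constant much smaller than $\delta$, and then performs one exact AM iteration. Each iteration takes one pass.

With more memory, one pass can serve many iterations. The algorithm below stores every influential sample and a random subset of the others. Its parameters are $1\le w\le\sqrt R$, the accuracy $\epsilon=\delta/(40\chi)$, and a sampling rate $\Xi$ chosen in Section 4.

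**Algorithm 1 (Sampled Training Algorithm)**

*Initialize.* Compute $\bar H$ in one pass and change coordinates so that $\bar H=I$. Set $(\alpha,\Theta)=(\alpha_0,\Theta^{(0)})$.

*Repeat until $\alpha=\alpha_1$:*

1. Set the anchor $(\hat\alpha,\hat\Theta)=(\alpha,\Theta)$.
2. In one pass, compute $G(\hat\alpha,\hat\Theta)$. Store each sample independently with probability $q_i=\min(1,\Xi w^2s_i)$, where $s_i=1/R+\operatorname{tr}(H_i+C_i)/\hat\alpha$ is evaluated at the anchor.
3. Define
$$\tilde G(\alpha,\Theta)=G(\hat\alpha,\hat\Theta)+\sum_{i\text{ stored}}\big[G_i(\alpha,\Theta)-G_i(\hat\alpha,\hat\Theta)\big]/q_i.$$
4. Do the following $\lceil w\chi\rceil$ times. Set $\alpha\leftarrow\min\{\alpha_1,\alpha(1+\nu/\sqrt{\chi^3n})\}$ and $\Theta\leftarrow\Theta-\tilde G(\alpha,\Theta)$. Round $\Theta$ to the cubic lattice through $\hat\Theta$ of mesh $\epsilon/\sqrt{D\hat\alpha}$.

## 4 Theoretical Results

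This section proves the lower bound, apart from a construction given in Section 5, and then shows that Algorithm 1 nearly attains it.

**Theorem 1** *Fix $0<\rho\le1/2$. For large $n$ and $1\le S\le n$, every algorithm with memory $S$ needs*
$$\Omega\big(\sqrt{n/S}\,/\log^{22}n\big)$$
*passes to solve the path problem on instances of size at most $n$. This holds for $(\rho,2)$-regular instances with $M=2$, $y_i=0$, $\|z_i\|\le1$, $N=O(\log^5n)$, $L=O(\log n)$ and $\alpha_1=2\alpha_0$.*

*The paths of these instances stay regular for all $\alpha\ge\alpha_0$ and converge to strict local minima of (1). The same bound holds for deciding which limiting center $\omega_m$ is nearer to one fixed input.*

The proof uses two propositions. A *program* acts on $m$ one-bit registers, initially zero. Each of its $K$ instructions adds to one register, modulo 2, a function of at most $d$ other registers. That function is the instruction's *table*.

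**Proposition 1** *For every program and $0<\rho\le1/2$ there is a training set with $M=2$, $y_i=0$, $\|z_i\|\le1$, and*
$$N=O(Z^5),\quad n=O\big((K+m)^22^dZ^{40}\big),\quad L=O(\log n),\quad\text{where } Z=O\big((m+d+\log K)/\rho\big),$$
*together with a start $(\alpha_0,\Theta^{(0)})$, such that the following hold.*

*(a) The start is within $\delta$ of a path that is $(\rho,2)$-regular on $[\alpha_0,\infty)$, has $\omega_2=-\omega_1$, and converges to a strict local minimum of (1).*

*(b) The final value of each register is given by the sign of a fixed coordinate of $\omega_1$. This holds in the limit, and at every point within $\delta$ of the path when $\alpha\ge2\alpha_0$.*

*(c) Each table affects only the samples belonging to its instruction. The other samples and the start do not depend on the tables.*

For the second proposition, let $\pi_1,\dots,\pi_{K_0}$ be independent uniform permutations of $\{0,1\}^{d-1}$, and let $T=2^{d-1}\ge2$. The *chain* is $v_0=0$, $v_t=\pi_t(v_{t-1})$. A query asks for one bit of some $\pi_t(v)$ or $\pi_t^{-1}(v)$.

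**Proposition 2** *A procedure that makes at most $K_1$ queries in $r$ parallel rounds finds the first bit of $v_{K_0}$ with probability at most $5/9+(r+12K_1/T)/K_0$.*

**Proof:** View each permutation as a matching, and let a query reveal a whole edge. After each round, reveal in full every matching with more than $T/10$ known edges. This happens to at most $10K_1/T$ matchings. Given everything revealed, the matchings are independent uniform completions.

Suppose the first unknown edge of the chain belongs to $\pi_j$. Then $v_j$ is uniform on at least $0.9T$ values and is independent of the later permutations. So each $v_t$ with $t\ge j$ takes any given value with probability at most $1/(0.9T)$. This also bounds the probability that a query in the next round reveals a chain edge beyond the $j$th.

The expected number of chain edges ever revealed is thus at most $r+K_1/(0.9T)+10K_1/T$. By Markov's inequality, all are revealed with probability at most $(r+12K_1/T)/K_0$. If some edge remains unknown, any guess is right with probability at most $(T/2)/(0.9T)=5/9$. $\square$

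The following is Theorem 5.1 of [13], specialized to the inner product gadget.

**Lifting theorem.** *Let Alice and Bob each hold $n_0\ge2$ blocks of $b$ bits, where $b/\log n_0$ exceeds an absolute constant. Let $\eta\in\{0,1\}^{n_0}$ list the blockwise inner products modulo 2. Consider a public-coin protocol with $r$ rounds and $\mathcal C\le2bn_0$ bits. There is a randomized procedure making $O(\mathcal C/b+1)$ queries to $\eta$ in $r$ parallel rounds with the following property. For every $\eta$, its output is within total variation distance $2^{-\Omega(b)}$ of the protocol's transcript on a uniform input with inner products $\eta$.*

**Proof of Theorem 1:** Let $T=2^{d-1}$ be the least power of two that is at least $\max(S,2)$. Let $K_0=\lfloor c_\rho\sqrt{n/S}/\log^{22}n\rfloor$ for a small constant $c_\rho$. We may assume $K_0$ exceeds a large constant, since otherwise the theorem only asserts that one pass is needed.

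Let $\eta$ list the $n_0=2K_0T(d-1)$ bits of the permutations and their inverses. Encode it by inner products with $b=\Theta(\log n)$.

The chain is computed on two words $v,v'$ of $d-1$ bits and one spare bit $\tau$. Stage $t$ adds $\pi_t(v)$ to $v'$, adds $\pi_t^{-1}(v')$ to $v$, which clears $v$, and exchanges the names of the words. Each bit to be added is an inner product $\langle a(v),a'(v)\rangle$ of a block of Alice's and a block of Bob's. It is added by executing, for $i=1,\dots,b$,
$$\tau\leftarrow\tau\oplus a_i(v),\qquad \text{target}\leftarrow\text{target}\oplus\tau a'_i(v),\qquad\tau\leftarrow\tau\oplus a_i(v).$$
Every table is known to one of the parties. The program has $m=O(\log n)$ and $K=O(K_0\log^2n)$. Proposition 1 turns it into an instance of size $O(K_0^2S\log^{44}n)\le n$.

Order the samples so that those of Bob's instructions come last. By (b) and (c), an algorithm with $r$ passes gives a protocol for the first bit of $v_{K_0}$ with at most $2r+1$ rounds and $2rS+1$ bits. Each party keeps the scratch space of its own samples.

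If $2rS+1>2bn_0$, then $r\ge K_0$. Otherwise the lifting theorem and Proposition 2 give
$$\tfrac23-o(1)\le\tfrac59+\frac{2r+1+O((rS+1)/T)}{K_0}.$$
Since $T\ge S$, it follows that $r=\Omega(K_0)$. $\square$

The upper bound rests on the following stability estimates. Part (a) is standard.

**Lemma 1**

*(a) If the scaled cost $\alpha c$ changes by $\xi$ with $\|PX\xi\|\le\varepsilon\le1/2$, the new minimizer satisfies $\|X^{-1}(x'-x)\|\le2\varepsilon$. The same holds for each sample separately.*

*(b) Let $\Theta$ lie on a regular path, and let $\|\Delta\|_H\le\varepsilon$ with $\varepsilon$ small. The matrices at $\Theta+\Delta$ satisfy $(1-O(\varepsilon))H\preceq H'\preceq(1+O(\varepsilon))H$ and $C'\preceq(\frac12+O(\varepsilon))H$.*

*(c) On a regular path, the derivatives with respect to $\log\alpha$ satisfy $\|\dot\Theta\|_H\le\sqrt{2n}$ and $\|X^{-1}\dot x\|\le2\sqrt n$.*

**Proof:** (a) Let $x_t$ be the minimizer after a change of $t\xi$, and let $f(t)=\|X^{-1}(x_t-x)\|$. By (2), $f'\le(1+f)^2\varepsilon$. Hence $f(1)\le\varepsilon/(1-\varepsilon)$.

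(b) The cost changes by $\alpha J\Delta$ plus the nonnegative terms $\frac\alpha2\Delta^T\nabla^2c_{mi}\Delta$. So $\|PX\xi\|\le\varepsilon+\varepsilon^2/2$, and (a) gives $x'=(1\pm O(\varepsilon))x$ coordinatewise. This bounds $H'$. For any vector $v$, (2) and the Cauchy–Schwarz inequality give
$$\|v\|_{C'}\le(1+O(\varepsilon))\Big(\|v\|_C+\alpha\sum x_{mi}|\Delta^T\nabla^2c_{mi}v|\Big)\le(1+O(\varepsilon))(\sqrt\rho+\varepsilon)\|v\|_H.$$

(c) By (2), $X^{-1}\dot x=-P\mathbf 1-\alpha PXJ\dot\Theta$. Differentiating $J^Tx=0$ gives $(H-C)\dot\Theta=\alpha J^TXP\mathbf 1$. Therefore $\frac12\|\dot\Theta\|_H^2\le\sqrt n\,\|\dot\Theta\|_C\le\sqrt{n/2}\,\|\dot\Theta\|_H$, and both bounds follow. $\square$

**Theorem 2** *On $(1/2,\chi)$-regular instances, the small-step method solves the path problem in $O(\sqrt nL+\log\chi)$ iterations. For $1\le w\le\sqrt R$, Algorithm 1 solves it in $O(L\sqrt{\chi n}/w)$ passes with memory $w^2\operatorname{poly}(D,\chi,L,\log n)$.*

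**Proof:** For the small-step method, measure the error $\Delta=\Theta-\Theta(\alpha)$ in the norm of $H$ on the path. By Lemma 1(c), raising $\alpha$ turns an error of at most $\delta$ into one of at most $\delta+O(\nu)$. An AM iteration replaces $\Delta$ by
$$(H')^{-1}\Big(H'-\int_0^1\nabla^2\Phi_\alpha(\Theta(\alpha)+t\Delta)\,dt\Big)\Delta.$$
By Lemma 1(b), this multiplies the error by at most $\frac12+O(\delta)$. So the error stays below $\delta$. At $\alpha_1$, a further $O(\log\chi)$ iterations give the required accuracy in $\|\cdot\|_{\alpha_1}$.

For Algorithm 1, measure the error in $\|\cdot\|_\alpha$. Within distance $2\delta$ of the path, Lemma 1(b) gives $\frac\alpha{4\chi}I\preceq\nabla^2\Phi_\alpha\preceq\alpha I$. Hence $\Theta\mapsto\Theta-G$ multiplies the error by at most $1-1/(4\chi)$. By Lemma 1(c), raising $\alpha$ adds at most $\delta/(10\chi)$. If $\|\tilde G-G\|_{\hat\alpha}\le\epsilon$, then sampling and rounding add at most another $\delta/(10\chi)$, and the error stays below $\delta$.

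It remains to bound $\tilde G-G$. Rescale $c$ and $\Theta$ so that $\hat\alpha=1$ and $\bar H=I$. During one repetition $\alpha-1=O(\nu w/\sqrt{\chi n})$. While the error is below $\delta$, Lemma 1(c) therefore keeps the iterates within distance $w$ of $\hat\Theta$.

Fix such a pair $(\alpha,\Theta)$ and a sample with $q_i<1$, so that $w^2s_i<1/\Xi$. Relative to the anchor, its scaled cost changes by $\xi$ with
$$\|P_iX_i\xi\|\le(\alpha-1)\sqrt M+2w\sqrt{s_i}+w^2s_i=O(w\sqrt{s_i}).$$
The change in its gradient term is
$$G_i'-G_i=(P_iX_iJ_i)^TX_i^{-1}(x_i'-x_i)+\sum_mx'_{mi}\nabla^2c_{mi}\,(\Theta-\hat\Theta).$$
By Lemma 1(a), this has norm $O(ws_i)$. Also $\sum s_i\le2D+1$, because $C\preceq H\preceq I$ at the anchor.

Thus $\tilde G-G$ is a sum of independent centered vectors of norm $O(1/\Xi)$ and total variance $O(D/\Xi)$. By Bernstein's inequality in each coordinate, its norm exceeds $\epsilon$ with probability at most $2D\exp(-\Omega(\epsilon^2\Xi/D^2))$. Take a union bound over all values of $\alpha$ and over the $(O(w\sqrt D/\epsilon))^D$ lattice points in the ball. A choice $\Xi=O(\chi^2D^3\log(n\chi DL))$ makes the total failure probability less than $1/10$. By the Chernoff bound, with probability at least $9/10$ every pass stores $O(\Xi w^2D)$ samples.

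Every repetition but the last raises $\log\alpha$ by $\Omega(w/\sqrt{\chi n})$, which gives the pass count. Finally, any $N$ linearly independent samples show that the original $\bar H$ has least eigenvalue at least $2^{-\operatorname{poly}(N,L)}$. Keeping $\operatorname{poly}(D,\chi,L,\log n)$ bits of every computed number therefore makes the arithmetic errors negligible beside $\epsilon$. $\square$

Suppose $M,N,\chi,L$ may be as large as $\log^an$ for a fixed $a\ge6$, and $S\le n$ exceeds a suitable power of $\log n$. Theorems 1 and 2 then show that the worst-case number of passes is $\sqrt{n/S}$, up to powers of $\log n$.

## 5 Worst-Case Example

This section proves Proposition 1. Up to logarithms, the barrier terms of $n$ samples move a clock coordinate through a distance $\sqrt n$ while $\alpha$ doubles. Reading a table with $2^d$ entries uses a distance $2^{d/2}$ of that motion.

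**Training set.** Let $g(t)=2t/(1+\sqrt{1+4t^2})$, so that $g/(1-g^2)=t$. Then
$$1-|g(t)|\le\frac1{2|t|},\qquad g'(t)=\frac{(1-g^2)^2}{1+g^2}\le\min\Big(1,\frac1{2t^2}\Big). \tag{4}$$
Given nonzero vectors $a_i$ spanning $\mathbb R^N$, choose $\gamma_i\in[\|a_i\|,2\|a_i\|]$ and put $\Gamma=\sum\gamma_i$. Take the samples $\pm a_i/\gamma_i$, each with label $0$ and probability $\gamma_i/(2\Gamma)$. Write $\alpha=2\Gamma^2\beta$ and define
$$\Psi(u)=\sum a_i\,g(\beta a_i^Tu),\qquad\kappa(u)=\beta\sum\|a_i\|^2g'(\beta a_i^Tu).$$
The Jacobian of $\Psi$ has norm at most $\kappa$.

**Lemma 2** *If $u=\Psi(u)$, then $\theta_1=\theta_2=0$, $\omega_1=-\omega_2=u/\Gamma$ is a stationary point, with $H=\frac\alpha2\bar H$ and $C\preceq8\kappa H$.*

**Proof:** A sample $z$ of probability $p$ has $c_1-c_2=-4pz^T\omega_1$. Solving $1/x_1-1/x_2=\alpha(c_1-c_2)$ gives $x_1=(1\pm g(\beta a_i^Tu))/2$ for $z=\pm a_i/\gamma_i$. Each agent receives half of each pair. So $H=\frac\alpha2\bar H$, and the weighted centroids are $\pm\Psi(u)/\Gamma$.

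The matrix $C$ vanishes on the $\theta$ coordinates, and $H=\alpha I$ on the $\omega$ coordinates. For one sample, $\|P_iX_i\xi\|^2=(\xi_1-\xi_2)^2g'/8$ and $\|\nabla(c_1-c_2)\|^2=8p^2(\|\omega_1\|^2+\|z\|^2)\le16p^2$. Summing over samples gives $\operatorname{tr}C\le2\alpha\beta\sum\gamma_i^2g'\le8\alpha\kappa$. $\square$

**Units.** Put $K'=4K+m$, $B=\lceil\log_2K'\rceil$ and $\ell=m+d+B+3$. Let the integer $Z$ be a large constant times $\ell/\rho$. From now on $\beta\ge1/Z$.

A *unit* is an affine function $h=v^Tu-b$, with $0\ne v\in\{0,\pm1\}^{N-1}$, together with a positive integer *strength* $\lambda$. To realize a family of units, add a coordinate $u_0$ and take as the $a_i$:

- the vector $(\Lambda,0)$, and the vectors $(1,\pm e_j)$ for all $j$;
- for each unit, $\lambda^2$ copies each of $(-b/\Lambda,v)/(2\lambda)$ and $(1,v/(2\lambda))$.

Here $\Lambda=V^{10}$, where the integer $V$ bounds $Z$, $N$, $\sum\lambda^2$, every $|b|$, and the $1$-norm of the other coordinates on the boxes defined below.

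Restrict to $|u_0-\Lambda|\le5V$. Vectors with first entry $1$ then have $a_i^Tu\ge\Lambda/2$, and the first vector has $a_i^Tu\ge\Lambda^2/2$. By (4), $|\Psi_0-\Lambda|\le4V$. Also by (4), the other coordinates of $\Psi$, and $\kappa$, satisfy
$$\Psi=\sum_{\text{units}}\lambda v\,\sigma(\beta h/\lambda),\qquad\kappa\le2\beta\sum_{\text{units}}\|v\|^2\sigma'(\beta h/\lambda),\qquad\sigma(t)=\frac{1+g(t/2)}2, \tag{5}$$
up to additive errors $O(V^{-7})$. In (5) each $b$ is multiplied by $u_0/\Lambda$, which changes it by $O(V^{-8})$. The estimates below absorb these errors, and $u_0$ is suppressed from here on.

By (4), $\min(\sigma,1-\sigma)\le1/|t|$ and $\sigma'\le\min(1,t^{-2})$. So a unit contributes about $\lambda v$ when $h$ is large and positive, and about $0$ when $h$ is large and negative.

**Moves.** Write bits as signs, allow registers to be blank, and add a spare register. A *write* fills a blank register with a function $\phi$ of some nonblank registers. An *erase* is a write run backward. Begin with $m$ writes of the constant $1$.

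An instruction now has the form $q\leftarrow qf$. Factor its table as $f=f'f''$ and use the spare register $q^*$ in four moves:

1. Write $q^*=qf'$.
2. Erase $q=q^*f'$.
3. Write $q=q^*f''$.
4. Erase $q^*=qf''$.

This gives moves $t=0,\dots,K'-1$. Move $t$ has a function $\phi_t$ of a set $I_t$ of at most $d+1$ registers.

The factorization can be chosen, from $f$ alone, so that
$$\Big|\sum_{\xi\in\mathcal H}\phi_t(\xi)\Big|=O(\ell\,2^{d/2})\quad\text{for every halfspace }\mathcal H\text{ of }\{\pm1\}^{I_t}. \tag{6}$$
Indeed, if $f'$ is uniformly random then so is $f''$. Each sum in (6) is then a sum of at most $2^d$ independent signs. There are $2^{O(\ell^2)}$ halfspaces, so Hoeffding's inequality and a union bound give (6).

**Coordinates.** Let $k=Z^4$, and choose $E$ so that $W=k2^E$ lies in $[Z^{12}2^{d/2},2Z^{12}2^{d/2})$. Then $E\le Z$. There is a clock coordinate $s$. Every other coordinate is a *node* or a *control* and has a *scale*. Its *tolerance* is its scale divided by $Z$.

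The nodes are $r_0,\dots,r_E$, where $r_i$ has scale $k2^i$, and two nodes $q_j',q_j$ of scale $W$ for each register. They are joined by *links* $\{r_{i-1},r_i\}$ of strength $2^i$, and links $\{r_E,q_j'\}$ and $\{q_j',q_j\}$ of strength $2^E$. The links will amplify a sign placed at $r_0$ and store it in $q_j$.

A link $\{a,a'\}$ of strength $\lambda$ has $k$ controls of scale $8k\lambda$. Each such control $\zeta$ has two units of strength $\lambda$, called *rungs*, one for each sign:
$$h=\pm(a+a')+\zeta-8k\lambda.$$

There are also controls $\zeta_*,\zeta_0,\dots,\zeta_{B-1}$ of scale $W$. For each move $t=\sum2^it_i$ and each $\xi\in\{\pm1\}^{I_t}$ there is a unit of strength $k$, called an *entry*:
$$h=\phi_t(\xi)r_0+\sum_{j\in I_t}(\xi_jq_j-W)+\sum_i(2t_i-1)(\zeta_i-2^it_iW)+\zeta_*-W/2. \tag{7}$$
During move $t$, the *matching* entry is the entry of that move whose $\xi$ lists the contents of the registers in $I_t$.

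**Schedule.** All controls start at $0$. A *step* raises or lowers one control by its scale. Move $t$ begins with steps that bring each $\zeta_i$ to $2^it_iW$. A write to register $j$ continues as follows.

1. Raise $\zeta_*$.
2. Raise the controls of the links from $r_0$ to $q_j$, one at a time, finishing each link before the next.
3. Lower $\zeta_*$.
4. Lower the link controls in the same order, leaving those of the last link raised.

An erase performs these four stages in reverse.

A step $e$ that changes a control $\zeta$ from the scheduled value $\zeta^-$ by $\pm\lambda$ receives a clock interval, its *slot*, of length $2Z^4\lambda$ and midpoint $s_e$. It also receives a unit of strength $\lambda$, its *timer*:
$$h=s-s_e\pm(\zeta-\zeta^-).$$
The slots are consecutive and fill $[15\Sigma,16\Sigma]$, where $\Sigma$ is their total length. Each control makes at most $2K'$ steps, and the strengths of the links used in one move sum to $O(2^E)$. Hence $\Sigma=O(K'Z^8W)$. The last unit is the *driver*, with strength $20\Sigma$ and $h=s+20Z\Sigma$.

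**Boxes.** Between steps, the following units are declared *on*:

- the timers of completed steps;
- the matching entry, if $\zeta_*$ is raised;
- each rung whose control is raised and whose sign is the value being written, erased or stored on its link.

The other timers, entries and rungs are *off*. The *nominal point* is $\sum_{\text{on}}\lambda v$, with the clock coordinate omitted. The nominal value of a control differs from its scheduled value only by the push of one rung or entry, which is at most $Z^{-4}$ times its scale. Up to such a push, $|q_j|\le W$, and $q_j$ is $W$ times the stored sign when register $j$ holds a value.

In the box $\Omega_e$, the clock lies in slot $e$. Every other coordinate lies within tolerance of the interval between its nominal values before and after step $e$. The boxes $\Omega_{\rm in}$ and $\Omega_{\rm fin}$ use the clock intervals $[0,15\Sigma]$ and $[16\Sigma,21\Sigma]$ with the first and last nominal points. Let $\Omega$ be the union of all boxes.

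In $\Omega_e$, a timer, rung or entry is *settled* if step $e$ does not change its status. The only unsettled ones are timer $e$ and at most one *switched* rung or entry. In the two end boxes all of them are settled.

**Lemma 3** *In each box, a settled unit has $h>0$ if it is on and $h<0$ if it is off. Moreover:*

- *a rung has $|h|\ge k\lambda/4$;*
- *timer $e'$ has $|h|\ge|s-s_{e'}|/2$;*
- *an entry of move $t$ has $|h|\ge\mu_t=W(1+|t-\bar t|)/8$, where the integer $\bar t$ is the scheduled value of $\sum_i\zeta_i/W$ on entering the box.*

*Timer $e$ obeys the same bounds at the left (right) end of its slot, with its earlier (later) status. So does the switched unit, if the moving control is within tolerance of its earlier (later) nominal value.*

**Proof:** *Rungs.* Nominally $|a+a'|\le5k\lambda$, since the link itself contributes at most $2k\lambda$ and the other units at most $3k\lambda$. Tolerances and the push on the control change $h$ by $O(k\lambda/Z)$. So a lowered control gives $h\le-2k\lambda$.

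Now suppose some control of the link is raised or moving, and let $\varepsilon$ be the sign the link carries. By the schedule, one of the following is fully on both before and after the step: the link itself, an adjacent link, or, for the first link, the matching entry. No unit that is on pushes $a$ or $a'$ with sign $-\varepsilon$. Hence nominally $\varepsilon(a+a')\ge k\lambda/2$. The rungs of sign $-\varepsilon$ then have $h\le-k\lambda/4$. A rung of sign $\varepsilon$ with raised control has $h\ge k\lambda/4$.

*Timers.* Suppose $s$ is not interior to slot $e'$, and $j$ steps of the same control lie strictly between $e'$ and the present box. Then
$$|s-s_{e'}|\ge(1+2j)Z^4\lambda,\qquad|\zeta-\zeta^-|\le(j+3)\lambda. \tag{8}$$
This gives both the sign and the margin.

*Entries.* We have $|r_0|\le4k$. This term, the tolerances and the pushes change (7) by at most $4k+2\ell W/Z<W/4$. Apart from these, the first sum in (7) is nonpositive, and the second equals
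$$-\sum_i|\zeta_i-2^it_iW|\le-\Big|tW-\sum_i\zeta_i\Big|.$$
If $\zeta_*$ is lowered, then $h\le-W/4-W\max(0,|t-\bar t|-1)\le-\mu_t$.

If $\zeta_*$ is raised or moving, then $\bar t$ is the current move. Entries of other moves have $h\le3W/4-W|t-\bar t|\le-\mu_t$. Nonmatching entries of move $\bar t$ have $h\le3W/4-2W$. The matching entry has $h\ge W/4$ when $\zeta_*$ is raised and $h\le-W/4$ when it is lowered. $\square$

**Lemma 4** *In each box, the settled units contribute $O(Z^{-2})$ to $\kappa$. In each coordinate other than $s$, their contribution to $\Psi$ differs from its nominal value by $O(Z^{-2})$ times the scale. The entries' share of this error in $r_0$ is $O(1/Z)$. An unsettled unit may be included whenever it obeys the bounds of Lemma 3.*

**Proof:** By (5), a unit with the correct sign of $h$ errs by at most $Z\lambda^2/|h|$ in each coordinate it touches. It adds at most $2Z\|v\|^2\lambda^2/h^2$ to $\kappa$.

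*Rungs.* Each errs by at most $4Z\lambda/k$. A control meets two rungs. A node meets at most $Z$ links, each with $2k$ rungs and with $k\lambda$ at most twice the node's scale. The relative error is therefore $O(Z^2/k)=O(Z^{-2})$. The $O(Zk)$ rungs each add $O(Z/k^2)$ to $\kappa$.

*Timers.* By (8), the timers of one control err in total by $O(\lambda BZ^{-3})$ and add $O(Z^{-7})$ to $\kappa$. There are $O(Z^5)$ controls.

*Entries.* A move has at most $2^{d+1}\le2W^2Z^{-24}$ entries, each with $\|v\|^2\le\ell$. Also $\sum_t1/\mu_t=O(Z/W)$ and $\sum_t1/\mu_t^2=O(W^{-2})$. So the entries err by $O(WZ^{-14})$ in each coordinate and add $O(Z^{-14})$ to $\kappa$. This suffices for the coordinates of scale $W$.

In $r_0$, cancellation is needed. An entry that is on errs by $O(Zk^2/W)=O(Z^{-3})$. For the entries that are off, let $h^0_\xi$ be (7) without its first term. Replacing $h$ by $h^0_\xi$ changes their total contribution by
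$$O\Big(\sum_t2^{d+1}\cdot k\cdot Zk^2/\mu_t^2\Big)=O(Z^{-11}). \tag{9}$$

For move $t$, put $\bar\psi=2Zk^2/\mu_t$ and $\psi(\xi)=\min\{\bar\psi,\,k\sigma(\beta h^0_\xi/k)\}$. The truncation does not affect the entries that are off. Since $h^0_\xi$ is affine in $\xi$, the superlevel sets of $\psi$ are halfspaces. Integrating (6) over the levels gives
$$\Big|\sum_\xi\phi_t(\xi)\psi(\xi)\Big|=O(\bar\psi\,\ell\,2^{d/2}).$$
Omitting the matching entry changes this by at most $\bar\psi$. The sum over $t$ is $O(Z^{11}2^{d/2}/W)=O(1/Z)$. $\square$

**Proof of Proposition 1:** *The clock.* The timers add at most $\Sigma/(2Z^4)$ to $\Psi_s$. The driver adds $20\Sigma\,\sigma(\beta Z+\beta s/(20\Sigma))$. Since $\sigma(1)<0.71$ and $\sigma(2)>0.805$, the following hold on $\Omega$:

- $0<\Psi_s<21\Sigma$ always;
- $\Psi_s<15\Sigma$ at $\beta=1/Z$;
- $\Psi_s>16\Sigma$ for $\beta\ge2/Z$.

*Coupling.* The driver adds at most $2/Z$ to $\kappa$. An unsettled unit adds at most $2\beta\ell$. With Lemma 4, this gives $\kappa=O(\ell/Z)\le\rho/8$ on $\Omega$ for $\beta\le2/Z$, and on $\Omega_{\rm fin}$ for all $\beta\ge1/Z$.

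*Fixed points in $\Omega$ are interior.* Each unsettled unit contributes between its earlier and later nominal amounts. The two unsettled units share only the moving control, which they change in the same direction. By Lemma 4, every non-clock coordinate of a fixed point is therefore within half a tolerance of its nominal interval. So the point is interior unless $s$ is the common end of two clock intervals.

At such an end the current timer, if there is one, obeys Lemma 3. The fixed point equation then puts the moving control within tolerance of its nominal value at that end. The switched unit then obeys Lemma 3 too. By Lemma 4, every non-clock coordinate is within half a tolerance of the nominal point shared by the two boxes. The point is again interior to $\Omega$.

*The path.* At $\beta=1/Z$, the map $\Psi$ is a contraction of $\Omega_{\rm in}$ into itself, so it has a fixed point there. The set $\Omega$ is compact, its fixed points are interior, and $\kappa\le1/2$. The implicit function theorem therefore continues this fixed point inside $\Omega$ up to $\beta=2/Z$, where it lies in $\Omega_{\rm fin}$. For all larger $\beta$, $\Psi$ is a contraction of $\Omega_{\rm fin}$ into itself, and the path continues there. By Lemma 2 it is $(\rho,2)$-regular, starting at $\alpha_0=2\Gamma^2/Z$.

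On $\Omega_{\rm fin}$ every $a_i^Tu$ has a fixed sign and is bounded away from zero. So the path converges to $\sum a_i\operatorname{sign}(a_i^Tu)$. At this limit each sample strictly prefers one agent, and each agent minimizes a strictly convex quadratic over its samples. The limit is thus a strict local minimum of (1).

On $\Omega_{\rm fin}$, each program register's coordinate $q_j$ has the sign of its final value and magnitude at least $W/2$. An error of $\delta$ in $\|\cdot\|_\alpha$ moves a coordinate of $\Gamma\omega_1$ by at most $\delta\sqrt Z$. This proves (b).

*The start.* The box $\Omega_{\rm in}$ does not depend on the tables. Let $u^*$ be the initial fixed point for one reference choice of tables. Changing the tables changes only the signs $\phi_t(\xi)$ in (7). By Lemma 4, this changes $\Psi(u^*)$ by $O(1/Z)$ in $r_0$. By the estimate (9), it changes the other $O(\ell)$ coordinates touched by entries by $O(Z^{-11})$.

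Since $\Psi$ is a contraction, every choice of tables has its initial fixed point within $O(1/Z)$ of $u^*$. A displacement $\Delta u$ has length $\sqrt{8\beta}\,\|\Delta u\|$ in $\|\cdot\|_\alpha$. So a rounding of $u^*$ gives one $\Theta^{(0)}$ valid for all tables. This completes (a).

*Size.* The norms $\|a_i\|$ do not depend on the tables, so the $\gamma_i$ can be chosen independently of them. This proves (c). The number of samples is
$$O\Big(N+\sum\lambda^2\Big)=O(\Sigma^2)=O(K'^2\,2^dZ^{40}),$$
and $N=O(Z^5)$. Finally $V=n^{O(1)}$. Taking the $\gamma_i$ to be multiples of $1/(4V)$ gives $L=O(\log n)$. $\square$

## 6 Discussion

This paper has shown that the $\sqrt n$ dependence of small-step AM training is optimal, up to logarithms, for computing the end of a regular path with polylogarithmic memory. In particular, larger steps and higher-order corrections cannot lower the exponent if each iteration uses polylogarithmically many aggregates of polylogarithmic length. Storing part of the training set does lower it, and Algorithm 1 does so at nearly the best possible rate.

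The lower bound concerns the local minimum selected by the path. It does not apply to a method that may return any local minimum. It also uses unequal sample probabilities and a worst-case sample order, and it increases $n=MR$ through $R$ alone. The optimal dependence on $M$ and on $L$, and the true powers of $\log n$, remain open.

## References

[1] M. Lemmon and P. T. Szymanski, "Interior point implementations of alternating minimization training," in *Advances in Neural Information Processing Systems 7*, 1994.

[2] C. Gonzaga, "Path-following methods for linear programming," *SIAM Review*, vol. 34, pp. 167–224, 1992.

[3] M. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research*, vol. 62, 1996.

[4] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming*, vol. 113, 2008.

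[5] X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," in *Proceedings of STOC*, 2022.

[6] A. Vattani, "k-means requires exponentially many iterations even in the plane," *Discrete and Computational Geometry*, vol. 45, 2011.

[7] T. Roughgarden and J. Wang, "The complexity of the k-means method," in *Proceedings of ESA*, 2016.

[8] S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou, "Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching," arXiv:2009.06106.

[9] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proceedings of PODS*, 2019.

[10] C. Bennett, "Logical reversibility of computation," *IBM Journal of Research and Development*, vol. 17, 1973.

[11] K. Likharev, "Classical and quantum limitations on energy consumption in computation," *International Journal of Theoretical Physics*, vol. 21, 1982.

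[12] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, 1993.

[13] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi, "Query-to-communication lifting using low-discrepancy gadgets," *SIAM Journal on Computing*, vol. 50, 2021. Theorem numbering follows arXiv:1904.13056.

[14] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Advances in Neural Information Processing Systems 26*, 2013.

[15] D. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM Journal on Computing*, vol. 40, 2011.
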